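# Ergodicity in adversarial regularized learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum game with an interior equilibrium, regularized learning conserves an energy and is Poincaré recurrent. Recurrence does not say where play goes between returns, or how long it stays there. We determine both for generic regularizers. In every two-player zero-sum game with a unique, fully mixed equilibrium and at least 1000 actions per player, a Baire generic pair of strongly convex regularizers makes the dynamics ergodic on almost every energy level. Almost every trajectory therefore has an explicit limiting distribution, which depends on the initial state only through its energy. As a consequence, the empirical distribution of joint play converges to the Nash equilibrium itself, and both players have no swap regret.

## 1. Introduction

"Follow the Regularized Leader" (FoReL) is the template behind multiplicative weights and many other online learning algorithms. When two such learners meet in a zero-sum game, their average strategies approach equilibrium, but their actual strategies need not. Mertikopoulos, Papadimitriou and Piliouras [1] explained why. If the game has an interior equilibrium, the dynamics preserve volume and admit a constant of motion with compact level sets. Almost every trajectory then returns arbitrarily close to its starting point.

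This theorem has since been extended to evolutionary and harmonic games [4, 5], and the dynamics are known to be Hamiltonian [2, 3]. Recurrence, however, is shared by a harmonic oscillator and a gas in thermal equilibrium. Simulations of Rock–Paper–Scissors display both regular and chaotic trajectories [6], and recurrence cannot tell them apart. The question of what long-run play looks like, raised in [1], thus has two parts that remain:

- *Does a trajectory explore all the states that its constant of motion allows?*
- *Can one predict how often each kind of play occurs?*

Together, they form Boltzmann's ergodic hypothesis for learning in games. Statistical mechanics was applied to the related Volterra equations as early as 1957 [7]. To our knowledge, no ergodicity theorem is available for FoReL beyond the case of one degree of freedom.

### Our results

We answer both questions affirmatively for generic regularizers in large games. Fix *any* two-player zero-sum game with a unique, interior equilibrium and at least 1000 actions per player. For a dense $G_\delta$ set of pairs of strongly convex regularizers, almost every trajectory equidistributes on its energy level (Theorem 4.1). In particular, ergodic pairs exist arbitrarily close to multiplicative weights.

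The limiting distribution is explicit, and it gives conclusions that a regret analysis cannot. The empirical distribution of action *pairs* converges to the product of the equilibrium strategies. Hence the players have no swap regret, although their algorithm was designed only for external regret (Corollary 4.3). This conclusion is false for Euclidean regularization, so it cannot hold for all regularizers.

Genericity refers to the uniform norm, and the theorem makes no claim about any particular regularizer, such as entropy. In smooth topologies, invariant tori are a known obstruction to ergodicity; see [12] for mechanical systems. The threshold 1000 comes from the proof and has not been optimized.

Generic ergodicity goes back to Oxtoby and Ulam [8], whose category argument we follow. Later work includes generic transitivity of Hamiltonian flows [9] and generic ergodicity of symplectic maps with positive entropy [10]. The closest result is the recent proof that $C^1$-generic volume-preserving diffeomorphisms are ergodic [11]. Our overall scheme also appears there and should be credited to that work. It consists of adding independent noise at many scales, controlling close returns and pairs of orbits, and comparing with a Markov chain that redraws one scale.

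These theorems allow perturbations that are localized in phase space. Learning does not, because each player's rule depends only on that player's scores. The Hamiltonian has the form $f(q)+g(p)$ with $f$ and $g$ convex, and both properties must be kept. This creates two difficulties. First, a bump of width $r$ in $f$ that respects convexity typically moves a passing trajectory by only $O(r^2)$. Second, it acts on every trajectory with a similar $q$, however distant in phase space.

We overcome the first difficulty by making one player's strategy locally constant on small patches. The other player's scores then move along straight lines, and long thin bumps give displacements of order $r$. For the second, we show that a passage blocks such a line only if it stays close to it, and that two blocked lines determine a trajectory up to a small error.

## 2. Definitions from game theory

A *two-player zero-sum game* $\Gamma$ is given by a matrix $A$. Player $i\in\{1,2\}$ chooses a mixed strategy $x_i$ in a simplex $\mathcal X_i$. The payoff vectors are
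$$v_1(x)=Ax_2,\qquad v_2(x)=-A^\top x_1 .$$
A profile $x^*$ is a *Nash equilibrium* if each $x_i^*$ maximizes $\langle v_i(x^*),\cdot\rangle$ over $\mathcal X_i$. It is *interior* if all its entries are positive. In that case, $v_1(x^*)$ and $v_2(x^*)$ are constant vectors.

We assume throughout that $\Gamma$ has a unique equilibrium $x^*$ and that $x^*$ is interior. Let $\mathcal Z_i$ be the space of vectors, indexed by the actions of player $i$, whose entries sum to zero. Let $B\colon\mathcal Z_2\to\mathcal Z_1$ be $A$ followed by orthogonal projection. A small vector in the kernel of $B$ or $B^\top$ could be added to an equilibrium strategy without destroying optimality. Hence $B$ is invertible, and both players have the same number $n$ of actions. We put $d=n-1$.

## 3. No-regret learning via regularization

Fix $K>0$. A *regularizer* for player $i$ is a continuous function $h_i$ on $\mathcal X_i$ such that $h_i-\frac K2|\cdot|^2$ is convex. Unlike [1], we assume no smoothness on faces. Pairs of regularizers form a complete metric space $\mathcal H_K$ under the uniform norm. The learning dynamics are
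$$\dot y_i=v_i(x),\qquad x_i=Q_i(y_i):=\operatorname*{arg\,max}_{x_i'\in\mathcal X_i}\{\langle y_i,x_i'\rangle-h_i(x_i')\}.\tag{FoReL}$$
The choice map is the gradient of the convex conjugate, $Q_i=\nabla h_i^*$, and it is $(1/K)$-Lipschitz. Strong convexity also gives $K|Q_i-Q_i'|^2\le2\|h_i-h_i'\|_\infty$. Thus the flow is well defined and depends continuously on the regularizers.

The strategy $x_i$ depends only on the projection $z_i$ of $y_i$ onto $\mathcal Z_i$. The constant of motion of [1], which we call the *energy*, is
$$G(z)=G_1(z_1)+G_2(z_2),\qquad G_i(z_i)=h_i^*(z_i)-\langle z_i,x_i^*\rangle .$$
It is convex and coercive, and $\nabla G_i=x_i-x_i^*$. Set $q=z_1$, $p=B^{-\top}z_2$, $f=G_1$ and $g=G_2\circ B^\top$. Then (FoReL) takes the Hamiltonian form [2, 3]
$$\dot q=\nabla g(p),\qquad \dot p=-\nabla f(q),\qquad H(q,p)=f(q)+g(p).\tag{3.1}$$
We identify $z$ with $(q,p)\in\mathbb R^{2d}$.

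For $E>\min H$, the level $\{H=E\}$ carries the invariant *Liouville measure* $\mu$, which is surface measure divided by $|\nabla H|$. Its normalization $\nu_E$ is the *microcanonical distribution*.

## 4. Ergodicity in adversarial regularized learning

### 4.1. The limiting distribution of play

**Theorem 4.1.** *Let $\Gamma$ be a two-player zero-sum game with a unique Nash equilibrium. Suppose that this equilibrium is interior and that $n\ge1000$. Then, for a dense $G_\delta$ set of pairs in $\mathcal H_K$, the measure $\nu_E$ is ergodic for almost every $E$. Specifically, for Lebesgue almost every $y(0)$ and every continuous function $\varphi$,*
$$\lim_{t\to\infty}\frac1t\int_0^t\varphi(z(s))\,ds=\int\varphi\,d\nu_E,\qquad E=G(z(0)).\tag{4.1}$$

For $\varphi\in C_c(\mathbb R^{2d})$, let $A_t\varphi$ be its average along the flow over $[0,t]$. Let $\bar\varphi=\lim A_t\varphi$ and $\hat\varphi(z)=\int\varphi\,d\nu_{H(z)}$. In $L^2(dz)$, the function $\bar\varphi$ is the projection of $\varphi$ onto the invariant functions, and $\hat\varphi$ is its projection onto the functions of $H$. The failure of ergodicity is measured by
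$$\Delta(H,\varphi)=\int(\bar\varphi-\hat\varphi)^2dz=\int(\bar\varphi^2-\hat\varphi^2)\,dz .$$
The core of the theorem is the following statement about separable Hamiltonians.

**Proposition 4.2.** *Let $d\ge999$. Let $f_0,g_0$ be smooth coercive functions on $\mathbb R^d$ with positive definite Hessians, and let $\varphi\in C_c(\mathbb R^{2d})$ and $\varepsilon,\eta>0$. There exist smooth convex functions $f,g$, uniformly $\varepsilon$-close to $f_0,g_0$, such that*
$$\nabla^2f\preceq(1+\eta)\nabla^2f_0,\qquad \nabla^2g\preceq(1+\eta)\nabla^2g_0,\qquad \Delta(f+g,\varphi)<\varepsilon .$$

The proof occupies the appendices and has the following steps.

1. We make $g$ affine on small patches that every trajectory visits regularly (Appendix A). We then add to $f$ a random potential depending on a small parameter $\rho$ (Appendix B).
2. We show that the curve $q(t)$ is very unlikely to approach its own past within time $\log^9(1/\rho)$ (Lemma C.1).
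3. Within that time, the potential pulls nearby trajectories apart (Lemma C.2). This extends self-avoidance to time $\rho^{-3}$ (Lemma C.3).
4. A self-avoiding trajectory keeps meeting fresh noise at scale $\rho$. It therefore follows a Markov chain, which equilibrates in time $\rho^{-2-o(1)}$ (Appendix D).

*Proof of Theorem 4.1.* By the mean ergodic theorem and the projection property of $\hat\varphi$,
$$\Delta(H,\varphi)=\inf_{t>0,\ \chi\in C_c(\mathbb R)}\int\big[(A_t\varphi)^2-2\varphi\,\chi(H)+\chi(H)^2\big]dz .$$
Each integral is continuous on $\mathcal H_K$, so the set $\{\Delta(\cdot,\varphi)<\varepsilon\}$ is open.

To see that it is dense, take a regularizer $h$, the barycenter $x^0$ and a small $s>0$. The function $h((1-s)x+sx^0)/(1-s)^2$ is $K$-strongly convex on a neighborhood of the simplex in its affine hull. Mollify it and add a small multiple of the negative entropy. The result is close to $h$ and is $(1+\eta)K$-strongly convex for some $\eta>0$. Its conjugate is smooth, with positive definite Hessian on $\mathcal Z_i$.

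Do this for both players, apply Proposition 4.2, and take conjugates again. Conjugation preserves uniform distances and turns the Hessian bounds into $K$-strong convexity. A finite lower semicontinuous convex function on a simplex is continuous. We thus obtain a nearby element of $\mathcal H_K$ with $\Delta<\varepsilon$.

Now intersect these open dense sets over $\varepsilon=1/k$ and over a countable family of $\varphi$ that is dense for local uniform convergence. On the resulting dense $G_\delta$ set, Birkhoff's theorem gives (4.1). $\square$

### 4.2. Joint play and swap regret

The *swap regret* of player $i$ is the average gain from the best rule that replaces each action $\alpha$ by some action $\beta$:
$$\mathrm{Swap}_i(t)=\sum_\alpha\max_\beta\frac1t\int_0^tx_{i\alpha}\,[v_{i\beta}(x)-v_{i\alpha}(x)]\,ds .$$

**Corollary 4.3.** *For the regularizers of Theorem 4.1 and almost every $y(0)$,*
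$$\frac1t\int_0^tx_1(s)\otimes x_2(s)\,ds\to x_1^*\otimes x_2^*\qquad\text{and}\qquad \mathrm{Swap}_i(t)\to0\quad(i=1,2).$$

*Proof.* If $\chi\in C_c(\mathbb R)$, then $\chi(G)\nabla G_1$ is the $z_1$-gradient of a compactly supported function. Hence $\int\chi(G)\,k(z_2)\,(x_1-x_1^*)\,dz=0$ for every continuous $k$. It follows that $\int k(z_2)(x_1-x_1^*)\,d\nu_E=0$ for almost every $E$. Symmetrically, $\int x_2\,d\nu_E=x_2^*$. Taking $k=x_{2\beta}$ and applying (4.1) gives the first claim. Each average in the definition of $\mathrm{Swap}_i$ then tends to $x^*_{i\alpha}[v_{i\beta}(x^*)-v_{i\alpha}(x^*)]=0$. $\square$

*Remark.* Let $A$ be the identity matrix and $h_i=\frac12|\cdot|^2$. Near equilibrium, $\dot z_1=z_2$ and $\dot z_2=-z_1$. The time average of $z_1\otimes z_2$ is then $\frac12[z_1(0)\otimes z_2(0)-z_2(0)\otimes z_1(0)]$. For almost every nearby initial condition this antisymmetric matrix has a positive entry, so $\mathrm{Swap}_1(t)$ has a positive limit.

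## 5. Conclusions

For generic regularizers in large zero-sum games, the energy alone determines the long-run statistics of play. Although learning never settles, the frequency of any kind of play is given by an integral that does not involve solving the dynamics. Three cases remain open: small games, games with several equilibria, and games without an interior equilibrium. It would also be interesting to know how close multiplicative weights itself comes to ergodicity in large games.

## Appendix A. Flat patches

We use the notation of Proposition 4.2, with $H_0=f_0+g_0$. We may assume $\min H_0=0$, $|\varphi|\le1$ and $\eta\le1$. Put $m=d-1$, and let $\pi_e$ be the orthogonal projection onto $e^\perp$.

Choose $I=[E_-,E_+]\subset(0,\infty)$ so that $\{H_0\le2E_-\}$ has volume less than $\varepsilon/2$ and $H_0<E_+-1$ on the support of $\varphi$. Let $\mathcal K=\{E_-/2\le H_0\le2E_+\}$. Take a closed ball $\mathbb B$ such that $\mathcal K$ lies in the interior of $\mathbb B\times\mathbb B$.

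On $\mathbb B$, the Hessians of $f_0$ and $g_0$ lie between constants $\kappa>0$ and $\Lambda/2$. Multiplying $H_0$ by a small constant only changes the unit of time. So we may assume
$$\Lambda\le1/20,\qquad 200\Lambda^3\le\kappa .$$
In this appendix, trajectories start in $\mathcal K$ and are followed for $0\le t\le10$.

### Time scales

Along the flow of $H_0$, the vectors $\dot q$ and $\dot p$ never vanish together. Since $\ddot q=\nabla^2g_0\,\dot p$ and $\ddot p=-\nabla^2f_0\,\dot q$, the zeros of each are isolated. By compactness, for every $s>0$ there is $v(s)>0$ such that
$$\min(|\dot q|,|\dot p|)>v(s)\ \text{ during at least }9/10\text{ of every time interval of length }s.\tag{A.1}$$
After halving $v(s)$, this also holds for all Hamiltonians sufficiently $C^1$-close to $H_0$.

Let $v=v(1)/2$, and let $V\geq v$ bound all speeds. Accelerations are bounded too. Hence there is $\tau_1\in(0,1)$ such that every unit time interval contains a *straight* interval of length $\tau_1$. By this we mean one on which $|\dot q|,|\dot p|>v$ and any two values of $\dot q$ make an angle less than $\kappa/(16\Lambda)$. Set
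$$\tau=\frac{v\tau_1}{100V}.$$

### Flattening $g$

Choose a smooth function $\vartheta$ on $[0,\infty)$ that is constant on $[0,1]$, satisfies $0<\vartheta''\le1+\eta/2$ on $(1,\infty)$, and equals $r^2/2$ for $r\ge R_0$. This is possible for large $R_0$.

For $o\in\mathbb B$, let $W_o=\nabla^2g_0(o)$ and $|p|_o^2=\langle W_op,p\rangle$. Let $a>0$ be small. In the Taylor expansion of $g_0$ at $o$, replace the quadratic term by $a^2\vartheta(|p-o|_o/a)$. Multiply the remainder by a fixed cutoff in $|p-o|_o/a$ that vanishes on $[0,R_0]$ and equals $1$ on $[2R_0,\infty)$.

This changes $g_0$ only in the *zone* $|p-o|_o\le2R_0a$. The new function $g$ has constant gradient $e=\nabla g_0(o)$ on the *patch* $|p-o|_o\le a$. We call $e$ the *velocity* of the patch. In the *inner zone* $|p-o|_o<R_0a$, we have
$$\nabla g(p)=e+\beta(p)\,W_o(p-o)\qquad\text{with }\beta\ge0 .\tag{A.2}$$
The remainder term has $C^2$ norm $O(a)$ in the zone. So, for small $a$, the Hessian of $g$ is positive definite off the patch and is at most $(1+\eta)\nabla^2g_0$ everywhere.

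We place the centers using a theorem of Solomon and Weiss [13]: *there is a set in $\mathbb R^d$ with pairwise distances at least $1$ such that, for every $\delta>0$, every sufficiently long segment passes within $\delta$ of it.* Scale this set by $R_1a$, where $R_1$ is a large constant, and flatten $g_0$ at each of its points in $\mathbb B$. Move the centers slightly so that the velocities are nonzero and pairwise nonparallel. Then $g\to g_0$ in $C^1$ as $a\to0$.

While $|\dot p|$ is bounded below, $p(t)$ is within $O(a^2)$ of a uniform straight motion over times $O(a)$. In that regime it meets the interior of a patch within time $O(a)$. It also spends an arbitrarily small fraction of its time in the zones of doubled radius, provided $R_1$ is large. Apply (A.1) with $s=\tau$, and fix $R_1$ and then $a$. For every $f$ that is sufficiently $C^2$-close to $f_0$, we obtain:

- **(P1)** In every time interval of length at least $\tau$, the point $p(t)$ is outside the doubled zones at least half of the time.
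- **(P2)** In every seventh of a straight interval, $p(t)$ enters the interior of a patch.

### Regular points

For a velocity $e$ with center $o$, let $\Sigma_e$ be the set of $p\in\mathbb B$ outside the inner zone of $o$ with $\pi_e\nabla g(p)=0$. This set is compact and avoids all patches. Since $\nabla g$ is a local diffeomorphism off the patches, $\Sigma_e$ lies in a smooth curve. Call $q$ *$e$-regular* if
$$\pi_eW_o\nabla f(q)\ne0\qquad\text{and}\qquad\pi_e\nabla^2g(p)\nabla f(q)\ne0\ \text{ for all }p\in\Sigma_e .$$
This condition is open. It excludes the values of $\nabla f(q)$ that lie in countably many smooth images of $\mathbb R^2$.

Let $f$ be $f_0$ plus a small quadratic polynomial, cut off outside $\mathbb B$. For $s\neq0$, the pair $(\nabla f(q),\nabla f(q+se))$ depends submersively on the polynomial. Failure of regularity at both points has codimension at least $2d-4$, while $(q,s)$ has dimension $d+1$. By Sard's theorem, we can choose $f$ so that every line parallel to $e$ contains at most one point of $\mathbb B$ that is not $e$-regular.

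The functions $f$ and $g$ are now fixed. A Hamiltonian $f(q)+U(q)+g(p)$ is *admissible* if $U$ is smooth and sufficiently small in $C^2$. From now on, $c$ and $C$ denote positive constants that may depend on all the choices above, but not on $U$.

**Lemma A.1 (stations).** *To each $z\in\mathcal K$ one can assign, measurably and from a finite list, an interval $[t_-,t_+]\subset[0,1]$, three times $t_1<t_2<t_3$ inside it, and velocities $e_1,e_2,e_3$. The five times are at least $\tau_1/7$ apart. There is $\tau_2\in(0,\tau)$ such that, for every admissible Hamiltonian and every trajectory starting within $c$ of $z$:*

1. *the interval $[t_-,t_+]$ is straight;*
2. *for $|t-t_i|\le3\tau_2$, the point $p(t)$ lies in the interior of the patch of $e_i$, and $q(t)$ lies in a fixed compact set of $e_i$-regular points.*

*Proof.* For $U=0$, apply (P2) to the second, fourth and sixth sevenths of a straight interval. While $p$ is in a patch, $q$ moves parallel to its velocity, so $t_i$ can be chosen with $q(t_i)$ regular. All the conditions are open, and $\mathcal K$ is compact. $\square$

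We call $[t_-,t_+]$ the *station* of $z$, and the intervals $|t-t_i|\le\tau_2$ its *flights*. The *station at time $t$* is the station of $z(t)$, shifted by $t$. During a flight $\dot q=e_i$, so the *address* $X=\pi_{e_i}q$ is constant. Throughout the station, $\langle q,e_i\rangle$ increases at a rate bounded below.

Put $Y=\pi_ep$. On the part of an energy level where $p$ lies in the patch of $e$, the pair $(q,Y)$ is a coordinate system, and $\mu=dq\,dY/|e|$. The sets $\langle q,e\rangle=\text{const}$ are sections for the flow there. Poincaré maps between such sections preserve $dX\,dY$.

**Lemma A.2 (twist).** *Suppose that two trajectories of an admissible Hamiltonian start with differences $\delta q(0)=0$ and $|\delta p(0)|\le c$. Then $|\delta q(t)|\ge c|\delta p(0)|$ for $\tau\le t\le10$. Moreover, for nearby trajectories of equal energy, measured on sections in flights $i<j$ of one station,*
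$$|\delta X_j|\ge c|\delta Y_i|-C|\delta X_i| .\tag{A.3}$$

*Proof.* We have $\delta\dot q=W(t)\delta p$ and $\delta\dot p=-F(t)\delta q$, where $W\succeq0$ and $F$ are averaged Hessians of norm at most $\Lambda$. Write $u=\delta p(0)$. Then $|\delta q(t)|\le2\Lambda t|u|$, and
$$\Big|\delta q(t)-\int_0^tW(s)u\,ds\Big|\le\tfrac13\Lambda^3t^3|u|\le\tfrac14\kappa t|u| .$$
By (P1), $\int_0^tW\succeq\kappa t/2$. Hence $\langle\delta q(t),u\rangle\ge\kappa t|u|^2/4$, which proves the first claim.

If the trajectories start in flight $i$ with equal energy, then $u\perp e_i$. The bound on the angle between $e_i$ and $e_j$ gives $\langle\pi_{e_j}\delta q(t),u\rangle\ge\kappa t|u|^2/8$. This is (A.3) when $\delta X_i=0$. The general case follows because Poincaré maps are Lipschitz. $\square$

**Lemma A.3 (arcs).** *There is $\tau_3\in(0,1)$ with the following property. Take an admissible trajectory arc of duration at most $\tau_3$ that comes within $c$ of the compact set of $e$-regular points in Lemma A.1. Then there are a unit vector $l\perp e$ and a time $t_0$ such that, along the arc,*
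$$\operatorname{sign}(t-t_0)\,\langle l,\dot q(t)\rangle\ge c\,|t-t_0|\,|\pi_e\dot q(t)| .$$

*Proof.* By compactness, it suffices to work near a point $(q,p)$ with $q$ regular. There are three cases.

- If $p$ is in the inner zone of $e$, choose $l$ so that $\langle l,W_o(p(t)-o)\rangle$ has derivative at least $c$, and use (A.2).
- If $p\in\Sigma_e$, choose $l$ so that $\langle l,\dot q(t)\rangle$ has derivative at least $c$.
- Otherwise $\pi_e\nabla g(p)\neq0$, and we can choose $l$ with $\langle l,\dot q\rangle\ge c$.

In the first two cases, $l$ exists by regularity, and we let $t_0$ minimize the absolute value of the increasing function. In the third, we let $t_0$ be the start of the arc. $\square$

## Appendix B. The random potential

Let $L$ be a large integer, $\rho=2^{-L}$ and $\theta=1/60$. Constants do not depend on $L$. The *scales* are the powers of two in $[\rho^3,\rho^\theta]$. To a scale $r$ we attach the length
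$$\ell_r=L^{-10}\ \text{ if }r>\rho^{1/4},\qquad \ell_r=L^{-1}\ \text{ if }r\le\rho^{1/4}.$$
For each velocity $e$, identify $e^\perp$ with $\mathbb R^m$ and put $q_\parallel=\langle q,e\rangle/|e|$. The *cells* of direction $e$ and scale $r$ are the cylinders
$$\{q:\ |q_\parallel-j\ell_r|\le\ell_r/2,\ \ |\pi_eq-rk|\le2dr\},\qquad j\in\mathbb Z,\ k\in\mathbb Z^m,$$
that meet $\mathbb B$. We call $j$ the *slot* of the cell.

Each cell has an independent *coefficient* $\xi$, uniform in the unit ball of $\mathbb R^m$. It contributes the potential
$$L^{-2}r\,\langle\xi,\pi_eq-rk\rangle\ \chi_1(q_\parallel/\ell_r-j)\ \chi_2(\pi_eq/r-k).$$
Here $\chi_1,\chi_2$ are fixed smooth bumps. The first is supported in $(-\frac12,\frac12)$ and has integral $1$. The second is supported in the ball of radius $2d$ and equals $1$ on the ball of radius $d$.

Let $\omega$ be the list of all coefficients and $U_\omega$ the sum of the contributions. There are $O(L)$ scales, and the cells of each scale have bounded overlap. Hence $\|U_\omega\|_{C^2}\le C/L$, and $H_\omega=f+U_\omega+g$ is admissible. We use the flow-invariant probability measure
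$$\mathbb P(dz,d\omega)\propto\mathbf 1\{H_\omega(z)\in I\}\,dz\,d\omega .$$

A trajectory *touches* a cell when $q(t)$ belongs to it. A trajectory is unchanged if we alter the coefficients of cells that it does not touch. Consequently, given its initial state and the coefficients it has touched, the remaining coefficients are still independent and uniform.

A flight with velocity $e$ *crosses* a cell of direction $e$ if it runs through the whole slot within distance $\sqrt d\,r$ of the axis. The cell does not affect $q$ during the flight. Its net effect is exactly the kick
$$p\mapsto p-L^{-2}r\ell_r\,\xi/|e| .\tag{B.1}$$
A crossed cell is *private on* $[0,T]$ if it is touched at no other time in $[0,T]$. A crossed cell is never touched again within the same station.

For times with lag $|t-s|\ge\tau$, define
$$D(s,t)=\min_e|\pi_e(q(t)-q(s))| .$$
Let $S(T)$ be the minimum of $D$ over such pairs in $[0,T]$. Let $S^\#(T)$ be the same minimum restricted to *grid times*, meaning multiples of $L^{-10}$. If one cell of scale $r$ is touched at both $s$ and $t$, then $D(s,t)\le4dr$.

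The next lemma lets us treat the past as a small set of points instead of a curve.

**Lemma B.1.** *Let $T\le20L^9$, let $r>\rho^{1/4}$ be a scale, and consider a flight in $[0,T]$ with velocity $e$ and address $X$. Suppose that $|\pi_eq(s)-X|\ge L^{11}r$ at all grid times $s\in[0,T]$ outside its station. Then the flight crosses a cell of scale $r$ that is private on $[0,T]$.*

*Proof.* Put $N=L^{10}$. The flight crosses at least $cN$ cells in distinct slots. Divide the rest of $[0,T]$, outside the station, into $O(L^9)$ arcs of duration at most $\tau_3$. Consider an arc that touches one of these cells, and apply Lemma A.3.

Suppose that it touches these cells at times $s<s'$ on the same side of $t_0$, both at least $1/N$ away from $t_0$. Then
$$\int_s^{s'}|\pi_e\dot q|\le CN\,|\langle l,q(s')-q(s)\rangle|\le CNr .$$
So $|\pi_eq-X|\le CNr<L^{11}r$ throughout $[s,s']$. This interval therefore contains no grid time, and $s'-s<1/N$.

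All touching times on the arc thus lie in three intervals of length at most $2/N$, and the arc touches at most $C$ of the cells. In total, $O(L^9)<cN$ of them are touched outside the station. $\square$

### Varying private coefficients

Suppose that one or two flights of the station at time $t$ cross cells of scale $r$ that are private on $[0,T]$. Fix $z(0)$ and all other coefficients, and let the coefficients $\xi$ of these cells vary. Let $z^\xi=(q^\xi,p^\xi)$ be the curve that feels these cells during the crossings and ignores them at all other times. It equals the true trajectory on $[0,T]$ whenever the cells remain private. The kicks are $o(r)$, so (B.1) holds for every $\xi$. We use three facts.

**(F1)** For every $\xi$, the true trajectory is the same on $[0,t]$. By Grönwall's inequality, it moves by at most $CL^{-2}r$ on $[0,t+3]$.

**(F2)** Call a choice of cells *eligible* if they are crossed and private for some $\xi$. Eligibility does not depend on $\xi$, and $\xi$ is uniform given the fixed data. By (F1), eligible cells meet the lines of the actual flights. So each $(z(0),\omega)$ has at most $L^C$ eligible choices. We may therefore estimate probabilities for fixed cells and then sum, losing a factor $L^C$.

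**(F3)** Suppose that there are two cells, and let $s$ be independent and uniform in $[0,s_0]$, where $s_0\le\tau_2$. For $t'\ge t+1$, the point $z^\xi(t'+s)$ has density at most
$$L^Cr^{-2m}/s_0$$
with respect to the Liouville measure of the Hamiltonian with the two cells removed.

To see (F3), note that by (B.1) and (A.3), the second address is a bi-Lipschitz function of the first coefficient, with lower constant $L^{-C}r$. The second coefficient translates $Y$. So $(X,Y)$ has density at most $L^Cr^{-2m}$ after the second flight. The shift $s$ supplies the flow direction, and the subsequent flow preserves $\mu$.

**Lemma B.2.** *Let $t\le20L^9$, let $r$ be a scale, and let $\lambda>0$. Let $\mathcal A$ be a set of paths on $[0,t+3]$. Let $\mathcal A^+$ contain every path that agrees on $[0,t]$ with a member of $\mathcal A$ and stays within $r$ of it.*

*(a) Fix $s\le t$. Consider the event that $\mathcal A$ holds, that a flight of the station at $t$ crosses a cell of scale $r$ private on $[0,t+2]$, and that $D(s,t+2)\le\lambda$. Its probability is at most $L^C(\lambda/r)^{m-1}\,\mathbb P(\mathcal A^+)$.*

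*(b) Fix $t'\ge t+1$. Consider the event that $\mathcal A$ holds, that two flights of the station at $t$ cross cells of scale $r$ private on $[0,t'+1]$, and that the first two flights of the station at $t'$ satisfy $|X_i-\pi_{e_i}q(s_i)|\le\lambda$ for some grid times $s_1,s_2\le t$. Its probability is at most $L^C(\lambda/r)^{2m}\,\mathbb P(\mathcal A^+)$.*

*Proof.* Fix the cells and all the other data. If the event occurs for some $\xi$, then $\mathcal A^+$ holds for all $\xi$, by (F1). By (F2), it remains to bound the probability in $\xi$.

(a) Put $\delta=L^{-2}r\ell_r$. We may assume $\lambda\le\delta$. By Lemma A.2, the map $\xi\mapsto q^\xi(t+2)$ is bi-Lipschitz, with both constants comparable to $\delta$. The event requires this point to lie within $\lambda$ of one of finitely many fixed lines. The relevant part of its range is covered by $C\delta/\lambda$ balls of radius $\lambda$. Each has probability at most $C(\lambda/\delta)^m$.

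(b) There are $L^C$ choices for $s_1$, $s_2$ and the station at $t'$. For each choice, the event places $z^\xi(t'+s)$, for all $0\le s\le\tau_2$, in the set of states whose two addresses lie in two given balls of radius $\lambda$. By (A.3), once $q$ is fixed in the first flight, $Y$ is confined to boundedly many balls of radius $C\lambda$. This set therefore has Liouville measure at most $C\lambda^{2m}$. Now apply (F3). $\square$

## Appendix C. Self-avoidance

**Lemma C.1 (short times).** *For large $L$, we have $\mathbb P\big(S(2L^9)\le\rho^{1/5}\big)\le\rho^{16}$.*

*Proof.* Put $\gamma=m-1\ge997$ and $T_k=10L^{0.9(k-1)}$. We first prove by induction that
$$\mathbb P\big(S^\#(T_k)\le\rho^{k\theta}\big)\le\rho^{\theta\gamma-o(1)},\qquad k=1,\dots,11.\tag{C.1}$$
For $\tau\le t-s\le10$, fix $\omega$ and $q(s)$, and integrate over $p(s)$. Lemma A.2 gives
$$\mathbb P(D(s,t)\le\lambda)\le C\lambda^{m}.\tag{C.2}$$
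A union bound now proves the case $k=1$.

*Setting up the induction.* Assume (C.1) for some $k\le10$. Put $b=T_k$, $J=\lceil2L^{0.9}\rceil$ and $u_j=jb/2$ for $1\le j\le J$. Let $\mathcal A_j$ be the event that
$$D(s,t)>4^{j-J}\rho^{k\theta}\quad\text{for all grid times }s,t\in[0,u_j]\text{ with lag in }[\tau,b].$$
By stationarity and the induction hypothesis, $\mathbb P(\mathcal A_J^c)\le\rho^{\theta\gamma-o(1)}$.

Let $\sigma_j$ be $S^\#(u_j)$ truncated to the interval $[r_-,r_+]$, where
$$r_-=\rho^{(k+1)\theta},\qquad r_+=4^{-J}\rho^{k\theta}=\rho^{k\theta+o(1)}.$$
Set $M_j=\mathbb E[\sigma_j^{-\gamma};\mathcal A_j]$. Then $M_1\le r_+^{-\gamma}$. We claim that
$$M_{j+1}\le L^CM_j .\tag{C.3}$$
Since $L^{CJ}=\rho^{-o(1)}$, this gives $\mathbb P(\mathcal A_J,\ \sigma_J=r_-)\le\rho^{\theta\gamma-o(1)}$, which completes the induction.

*Proof of (C.3).* On $\mathcal A_{j+1}\subset\mathcal A_j$, a decrease from $\sigma_j$ to $\sigma_{j+1}$ requires $\sigma_j>r_-$. It must come from a grid pair with $u_j<t\le u_{j+1}$ and $s<t-b\le u_j-5$. There are $L^C$ such pairs. For each of them, and for dyadic $r,\lambda$ with $r_-/2\le\lambda\le2r$, we show that
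$$\mathbb P\big(\mathcal A_{j+1},\ \sigma_j>r_-,\ r\le\sigma_j<2r,\ D(s,t)\le\lambda\big)\le L^C(\lambda/r)^\gamma\,\mathbb P(\mathcal A_j,\ \sigma_j\le8r).\tag{C.4}$$
Multiplying by $\lambda^{-\gamma}$ and summing over $r$, $\lambda$ and the pairs gives (C.3).

Work on the event in (C.4). For each of the first two flights of the station at $t-2$, take the distance from its address to the points $\pi_{e_i}q(s')$, where $s'\le u_j-3$ is a grid time. Let $R$ be the larger of the two distances, rounded down to a power of two and capped at $r$. If $R<\lambda$, redefine $R=\lambda$.

Suppose first that $R>\lambda$. Grid times in $(u_j-3,t]$ outside the station are at lag at most $b$ from its flights, so $\mathcal A_{j+1}$ controls them. By Lemma B.1, one of the two flights crosses a cell private on $[0,t]$, of scale comparable to $L^{-11}R$. Lemma B.2(a) lets us drop the condition $D(s,t)\le\lambda$ and gain the factor $L^C(\lambda/R)^\gamma$. If $R=\lambda$, we simply drop that condition.

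The allowed displacement in this step is $O(L^{-11}R)$. So we may take the remaining event to consist of the following conditions:

1. the inequalities defining $\mathcal A_{j+1}$ hold on $[0,t]$, with half the threshold;
2. $S^\#(u_j)\ge r/2$ and $\sigma_j\le4r$;
3. if $R<r$, both of the distances above are at most $4R$.

If $R\ge r$, this proves (C.4). Otherwise, conditions 1 and 2 and Lemma B.1 apply to two flights of the station at $u_j-3$. They cross cells private on $[0,t]$, of scale comparable to $L^{-11}r$. Apply Lemma B.2(b), with $\mathcal A$ given by conditions 1 and 2 restricted to $[0,u_j]$. The remaining event has probability at most $L^C(R/r)^{2m}\,\mathbb P(\mathcal A_j,\ \sigma_j\le8r)$. Since $2m\ge\gamma$, summing over $R$ proves (C.4).

*From grid times to all times.* Put $\lambda=\rho^{1/5}=\rho^{12\theta}$. If $S(2L^9)\le\lambda$, then $D(s,t)\le C\lambda$ for one of $L^C\lambda^{-2}$ pairs on a time mesh of size $\lambda$. For lags up to $10$, use (C.2).

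For longer lags, (C.1) lets us assume $S^\#(T_{11})>\rho^{11\theta}$. Lemma B.1 then supplies private cells of scale comparable to $L^{-11}\rho^{11\theta}$. Lemma B.2(a) bounds the contribution of each pair by $L^C\rho^{\theta\gamma}$. The total is $\rho^{\theta\gamma-2/5-o(1)}$, and $\theta\gamma-2/5>16$. $\square$

For pairs of trajectories, we use the measure
$$\mathbb M(dz,dz',d\omega)=\mathbf 1\{|z-z'|\le\rho\}\,\mathbb P(dz,d\omega)\,\mu(dz'),$$
where $\mu$ is Liouville measure on the level of $H_\omega$ through $z$. It is symmetric in $z$ and $z'$. Its $(z,\omega)$-marginal is comparable to $\rho^{2d-1}\mathbb P$.

**Lemma C.2 (separation).** *For every fixed $C_0$ and all large $L$,*
$$\mathbb M\big(|q(L^8)-q'(L^8)|\le C_0\rho\big)\le\rho^{2d-1}\cdot\rho^{15}.$$

*Proof.* Normalize $\mathbb M$ to be a probability measure, and put $b=L^8$ and $R=\rho^{1/4}$. By Lemma C.1 and symmetry, both trajectories satisfy $S(b)>\rho^{1/5}$, except with probability $C\rho^{16}$.

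*The difference is a Markov chain.* Condition on the first trajectory up to time $b$, and assume that it satisfies this inequality. Consider its stations at times $0,\dots,b-1$. In each of the first two flights of each station, choose a slot that the flight traverses. Select the cells in that direction and slot that have scale at most $R$, come within $CR$ of the flight, and are not touched by it.

Outside the corresponding station, the first trajectory stays at distance at least $\rho^{1/5}/2$ from these cells. Inside the station, it passes their slot only once. So the selected cells are untouched, and the selections for different flights are disjoint. Condition also on all unselected coefficients. The selected ones remain independent and uniform.

Let $w=(X,Y)$ be the offset of the second trajectory from the first, measured on a section at the entrance of a flight. Stop at the first station whose initial offset satisfies $|w|\notin[\rho^2,R]$. Until then, the second trajectory follows the first within $CR$, up to a time shift $O(bR)=o(1)$. It can therefore touch a selected cell only in the corresponding flight.

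From one of these flights to the next, the offset evolves by
$$(X,Y)\mapsto\Psi\big(X,\ Y+\zeta(X)\big).$$
Here $\Psi$ is a deterministic bi-Lipschitz map, depending on the flight, that fixes $0$ and preserves Lebesgue measure. The random functions $\zeta$ are independent for different flights, vanish at $0$, and have Lipschitz constant $o(1)$.

Suppose that $c\rho^2\le|X|\le CR$. Then the line with offset $X$ crosses a selected cell whose scale is a small fixed multiple of $|X|$, up to a factor of two. By (B.1), $\zeta(X)$ has an independent summand that is uniform in a ball of radius $\delta\asymp L^{-3}|X|$.

*The chain stops quickly.* Let $u$ be the density of the unstopped offset at the first flight of a station. Let $u'$ and $u''$ be its images after one and two steps. Put $\mathcal E_1=\|u\|_2^2-\|u'\|_2^2$ and $\mathcal E_2=\|u'\|_2^2-\|u''\|_2^2$.

For fixed $X$, the kick is a convolution in $Y$. It reduces the squared norm on that fiber by at least
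$$c\int\min(1,\delta^2|k|^2)\,|\mathcal Fu(X,k)|^2dk,$$
where $\mathcal F$ is the Fourier transform in $Y$. On the other hand, for $s\ge\delta$,
$$\int_{|Y|\le s}u^2\,dY\le C(s/\delta)^2\int\min(1,\delta^2|k|^2)\,|\mathcal Fu|^2dk .$$
For frequencies $|k|>1/s$, this is Plancherel's identity. For the lower frequencies, bound the supremum norm by Cauchy–Schwarz, using $\int_{|k|\le1/s}|k|^{-2}dk=Cs^{2-m}$.

It follows that the squared norm of $u$ on any fixed cone $|Y|\le C_1|X|$ is at most $CL^6\mathcal E_1$. Likewise, that of $u'$ on any fixed cone $|Y|\le C_2|X|$ is at most $CL^6\mathcal E_2$.

By (A.3), we can choose $C_1$ and $C_2$ so that every point outside the first cone is sent into the second. The part of $u'$ outside the second cone then comes from the part of $u$ inside the first. Each step contracts $L^2$, so $\|u'\|_2^2\le CL^6(\mathcal E_1+\mathcal E_2)$. Hence
$$\|u''\|_2^2\le(1-cL^{-6})\|u\|_2^2 .$$
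The initial density is at most $C\rho^{-2m}$, and each step preserves this bound. So the probability of never stopping is at most $\rho^{-C}e^{-cL^2}$. The probability of stopping with $|w|<\rho^2$ is at most $Cb\rho^{2m}$.

*After stopping with $R<|w|\le CR$.* By (A.3), any two flights of this station include one with $|X|\ge cR$. So two of its three flights have this property. In those flights, the second trajectory crosses cells of a scale $r\asymp R$ that the first trajectory does not touch on $[0,b]$. These cells are private for the second trajectory if it too satisfies $S(b)>\rho^{1/5}$.

Now remove the earlier conditioning. Fix the station, the two cells, $z$, $z'$ and all other coefficients. The point $q(b)$ is then fixed. The states whose $q$-coordinate is within $C\rho$ of it have Liouville measure at most $C\rho^{d-1}$, since they are covered by $C\rho^{-d}$ balls of radius $\rho$. Apply (F3) with $s_0=\rho$, and sum over stations and cells as in (F2). The probability of this case together with $|q(b)-q'(b)|\le C_0\rho$ is at most $L^CR^{-2m}\rho^{d-2}\le\rho^{16}$.

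The contributions add up to $O(\rho^{16})$. $\square$

**Lemma C.3 (long times).** *As $L\to\infty$, we have $\mathbb P\big(S(\rho^{-3})\le4d\rho\big)\to0$.*

*Proof.* By Lemma C.1 and stationarity, pairs with lag at most $L^9$ contribute $O(\rho^{13})$. Outside that event, let $t$ be the first time at which $D(s,t)\le4d\rho$ for some $s\le t-\tau$. Then $s<t-L^9$.

Choose $t'\in\rho\mathbb Z$ with $t-\rho\le t'<t$, and put $t_0=t'-L^8-1$. By minimality of $t$, two flights of the station at $t_0$ cross cells of scale $\rho$ that are private on $[0,t']$. Moreover, $q(t')$ lies in one of $C\rho^{-5}$ balls of radius $C\rho$ determined by the path on $[0,t_0]$. Indeed, we can discretize $s$ in $\rho^{-4}$ ways and the position along the line in $C\rho^{-1}$ ways.

For fixed $t'$, let $P$ be the probability of these last two properties. There are $O(\rho^{-4})$ values of $t'$, so it suffices to show that $P\le L^C\rho^5$.

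Fix the two cells and the other data. Let $\Xi$ be the set of $\xi$ for which both properties hold with these cells, and let $|\Xi|$ be its probability. Let $\xi'$ be an independent copy of $\xi$. Cauchy–Schwarz over the balls gives
$$|\Xi|^2\le C\rho^{-5}\Pr\big(\xi,\xi'\in\Xi,\ |q^\xi(t')-q^{\xi'}(t')|\le C\rho\big).$$

Fix $\xi\in\Xi$, and let $\omega$ be the corresponding environment. Put $z=z^\xi(t_0+1)$ and $z'=z^{\xi'}(t_0+1+s')$, with $s'$ uniform in $[0,c\rho]$. Then $|z-z'|\le\rho$. If $\xi'\in\Xi$, both curves avoid the two cells during $[t_0+1,t']$. So they follow the flow of $H_\omega$ there, on the same energy level.

By (F3), $z'$ has density at most $L^C\rho^{-(2d-1)}$. The probability in $\xi'$ is therefore at most
$$L^C\rho^{-(2d-1)}\,\mu\big\{z':\ |z'-z|\le\rho,\ \ |q(L^8)-q'(L^8)|\le C\rho\big\},$$
where time is now counted from $z$ and $z'$.

Sum over the cells using (F2) and Cauchy–Schwarz. By stationarity, $(z(t_0+1),\omega)$ has law $\mathbb P$. Lemma C.2 then gives $P^2\le L^C\rho^{-5}\rho^{15}$, as required. $\square$

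## Appendix D. Proof of Proposition 4.2

We work in $L^2(\mathbb P)$, and write $\mathcal U_s$ for composition with the time-$s$ flow. Let $\Pi$ average over the coefficients of those cells of scale $\rho$ that do not meet the closed ball of radius $V\tau$ around $q$. Redrawing these coefficients changes neither $\mathbb P$ nor the value $H_\omega(z)$. So $\Pi$ is an orthogonal projection. For a function $u(z,\omega)$, let $\hat u$ be its microcanonical average with $\omega$ fixed.

**Lemma D.1.** *If $\Pi u=u$ and $\|\mathcal U_su-u\|\le\alpha$ for $|s|\le2$, then $\|u-\hat u\|^2\le L^C\rho^{-2}\alpha^2$.*

*Proof.* Put $\delta=L^{-4}\rho$ and
$$\mathcal D=\delta^{-(2d-1)}\ \mathbb E\int_{|z'-z|\le\delta}|u(z',\omega)-u(z,\omega)|^2\,\mu(dz').$$
The energy levels are uniformly bi-Lipschitz to a sphere, with comparable measures. The Poincaré inequality for steps of size $\delta$ gives $\|u-\hat u\|^2\le C\delta^{-2}\mathcal D$. (On the sphere, write a random rotation as a product of $O(1/\delta)$ rotations of size $O(\delta)$.) It remains to prove $\mathcal D\le L^C\alpha^2$.

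Split $\mathcal D$ according to the station of $z$, and flow both points to the end $t_+$ of that station. This costs $C\alpha^2$ and replaces the radius $\delta$ by $C\delta$. So it suffices to bound the same expression for pairs $(z_+,z_+')$, where $z_+$ is the final state of a station of a given type. By Lemma A.1, we may let $z_+$ range over a set that does not depend on $\omega$.

Choose cells of scale $\rho$ in the first two flights, with axes nearest to those flights. Make this choice using the backward trajectory of $z_+$ with all coefficients of scale $\rho$ set to zero. The actual trajectory differs from it by $o(\rho)$, so it crosses both cells.

The cells are more than $2V\tau$ away from both ends of the station. Since $\Pi u=u$, neither the integrand nor the measure depends on their coefficients $\xi=(\xi_1,\xi_2)$. At the cost of a constant factor, we may therefore restrict to $|\xi_i|\le1/2$.

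Now make three moves:

1. Flow backward from $z_+$ for time $\tau_1$, reaching $z_-$.
2. Redraw the two coefficients as $\xi'$, obtaining $\omega'$. This does not change $u$.
3. Flow forward for time $\tau_1+\rho s$, with $s$ uniform in $[-1,1]$, reaching $z_+'$.

The two cells belong to a list of at most $L^C$ pairs determined by $z_-$ and the other scales. Hence the law of $(z_-,\omega')$ is at most $L^C\mathbb P$. Also $u(z_+',\omega')=u(z_+',\omega)$. It follows that the mean of $|u(z_+',\omega)-u(z_+,\omega)|^2$ is at most $L^C\alpha^2$.

The map $(\xi',s)\mapsto z_+'$ acts between spaces of dimension $2d-1$ and sends $(\xi,0)$ to $z_+$. By (B.1) and (A.3), it is bi-Lipschitz, with constants $cL^{-3}\rho$ and $C\rho$. By invariance of domain, its image contains all points of the energy level within $cL^{-3}\rho\gg\delta$ of $z_+$. On that set, the law of $z_+'$ has density at least $c\rho^{-(2d-1)}$. Thus $\mathcal D\le L^C\alpha^2$. $\square$

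*Proof of Proposition 4.2.* Let $T=\rho^{-3}$ and $\mathcal J=\int_0^1\mathcal U_s\,ds$. Consider the stationary Markov chain with transition operator $\Pi\mathcal J$. At each step it redraws the distant coefficients of scale $\rho$, and then flows for a uniform time in $[0,1]$. Let $Z$ be the average of $\varphi$ over its first $T$ states.

*The chain equilibrates.* By stationarity, $\mathbb EZ^2=\langle\varphi,\psi\rangle$, where
$$\psi=\frac1T\varphi+\sum_{k=1}^{T-1}\frac{2(T-k)}{T^2}(\Pi\mathcal J)^k\varphi .$$
The weights sum to $1$ and have total variation $O(1/T)$. Thus $\Pi\psi=\psi$ and $\|\Pi\mathcal J\psi-\psi\|\le C/T$. In particular, $\|\psi\|^2-\|\mathcal J\psi\|^2\le C/T$.

For real $x$ and $|s|\le2$, we have $|1-e^{isx}|^2\le C\big(1-|\int_0^1e^{itx}dt|^2\big)$. The spectral theorem therefore gives $\|\mathcal U_s\psi-\psi\|^2\le C/T$. By Lemma D.1, $\|\psi-\hat\psi\|^2\le L^C\rho\to0$.

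Since $H_\omega\to f+g$ in $C^2$, we have $\hat\varphi=\chi(H_\omega)+o(1)$ uniformly. Here $\chi(E)$ is the microcanonical average of $\varphi$ for $f+g$. The chain conserves $H_\omega$, so
$$\mathbb EZ^2=\langle\hat\varphi,\psi\rangle+o(1)=\langle\chi(H_\omega),\varphi\rangle+o(1)=\|\hat\varphi\|^2+o(1).\tag{D.1}$$

*The flow follows the chain.* Given the past, untouched coefficients are independent and uniform. So the law of the chain's path is unchanged if we redraw only those coefficients that have already been touched. Couple this version with the true flow, using the same initial data and the same random times.

The two paths agree until a redrawn cell is touched again. A cell can be redrawn only after $q$ has moved more than $V\tau$ away from it, which takes time more than $\tau$. Disagreement therefore implies $S(T)\le4d\rho$. By Lemma C.3, this has probability $o(1)$.

Let $Z'$ be the corresponding average along the true flow. Since $\bar\varphi$ is invariant, $\mathbb E[Z'\bar\varphi]=\|\bar\varphi\|^2$, and hence $\|\bar\varphi\|^2\le\mathbb EZ'^2$. Together with the coupling and (D.1), this gives
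$$\int d\omega\int_{\{H_\omega\in I\}}(\bar\varphi^2-\hat\varphi^2)\,dz\longrightarrow0 .$$

For large $L$, choose $\omega$ for which the inner integral is less than $\varepsilon/2$. Energies below $E_-$ contribute less than $\varepsilon/2$, and energies above $E_+$ contribute nothing. Thus $\Delta(H_\omega,\varphi)<\varepsilon$.

Finally, $f+U_\omega-f_0$ has fixed compact support and is as small in $C^2$ as we wish. The required bounds on $g$ were arranged in Appendix A. So $f+U_\omega$ and $g$ have all the stated properties. $\square$
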